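# Coherence and Sign Changes: Hadamard Matrices Which Benefit From Wavelet Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary measurements are usually modelled by the Walsh functions, the $n$th of which has $n$ sign changes. The Walsh coefficients of a non-constant $C^1$ function are never $o(1/n)$, so the decay of the coherence with a wavelet stops improving once the wavelet is $C^1$. We ask whether this is forced by the values $\pm1$ and the small number of sign changes.

It is not. For every $\epsilon>0$ we construct a $\pm1$-valued orthonormal basis of $L^2([0,1])$ whose $n$th element has at most $(1+\epsilon)n$ sign changes, and in which every function with a Lipschitz derivative has coefficients $O(n^{-2})$. No such basis with $O(n)$ sign changes attains a higher power for a non-constant continuous function.

More generally, on $[0,1]^d$ with $O(n^\beta)$ sign changes, $\beta\geqslant1/d$, the optimal power for sufficiently smooth functions is $\beta+1$. Reordering the Walsh functions gives at most $\beta$. The new bases yield coherence estimates which improve with the regularity of the wavelet up to this limit, and Hadamard matrices with an $\mathcal O(N\log N)$ transform.

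# 1 Introduction

## 1.1 Motivation

A single-pixel camera measures a signal against patterns with two values. The standard patterns are the Walsh functions, that is, the rows of Sylvester's Hadamard matrices. Recovery guarantees for such measurements rest on their coherence with a wavelet basis.

Antun [2] estimated this coherence for Daubechies wavelets. After his Lemma 6.2 he asks whether the estimate improves for smoother wavelets, and finds that it does not. Let $\mu_{k,j}$ be the largest squared inner product between a sampling function with index in $[2^k,2^{k+1})$ and a wavelet of scale $j$. Adcock, Antun & Hansen [1] later proved
$$\mu_{k,j}\leqslant C\,2^{-k}\,2^{-|k-j|}\tag{1.1}$$
for Daubechies wavelets with at least three vanishing moments. Thesing & Hansen [11, Remark 3.3] point to the absence of the regularity from such estimates as a basic difference between Walsh and Fourier sampling. The obstruction goes back to Fine [8]: only constant functions are absolutely continuous with Walsh coefficients $o(1/n)$. Bochkarev [4] treats continuous functions.

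All of these results concern one particular family of Hadamard matrices. Our question is whether another family can do better without using more complicated patterns.

## 1.2 Sign changes

**Definition 1.1.** A *binary function* is a measurable function on $X=[0,1)^d$ with values $\pm1$. A *binary basis* is an orthonormal basis $\{b_n\}_{n\geqslant0}$ of $L^2(X)$ consisting of binary functions. For $d=1$, we let $Z(b)$ be the number of sign changes of $b$. For $d>1$, we average the number of sign changes over the lines parallel to a coordinate axis, and sum over the $d$ axes.

For a pattern of pixels, $Z(b)$ is the total length of the edges between black and white. The $n$th Walsh function has $Z\asymp n^{1/d}$.

Some restriction on $Z$ is needed to make the question interesting. Dick [6] showed that a Walsh coefficient of a smooth function is small when its index has several large binary digits. One can therefore obtain higher order approximation by selecting Walsh functions according to their digits; see Baldeaux, Dick & Kritzer [3]. This moves rapidly oscillating patterns to the front, and the gain in decay is at most the loss in sign changes. The next example suggests a better exchange.

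**Example 1.2.** Let $d=1$ and $f(x)=x$. The square wave $r_A$ with period $2^{-A}$ is a Walsh function. It has about $2^{A+1}$ sign changes, and $\langle f,r_A\rangle=-2^{-A-2}$. Wherever we put $r_A$ in the ordering, the product of these two numbers stays the same.

Now use $r_A$ on only one of $L$ equal subintervals, and fill the others with Walsh functions to which $f$ is orthogonal. Both the coefficient and the number of sign changes due to $r_A$ are divided by $L$. We shall see that $L^2$ such functions can be made orthogonal. Near position $n$ we can thus afford $L\approx\sqrt n$. For $2^A\approx n^{3/2}$ we get about $n$ sign changes and a coefficient of about $n^{-2}$. ♣

## 1.3 A new sampling basis

We carry out this idea for all smooth functions at once. For $d=1$ and $\beta\geqslant1$, the table shows the largest $\theta$ for which a binary basis of the given kind gives every smooth function coefficients $O(n^{-\theta})$.

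| Binary basis | Largest $\theta$ |
|---|---|
| $Z(b_n)\leqslant n$ for all $n$ | $1$ |
| $Z(b_n)\leqslant(1+\epsilon)n$ for all $n$ | $2$ |
| $Z(b_n)=O(n^\beta)$, reordered Walsh functions | at most $\beta$ |
| $Z(b_n)=O(n^\beta)$ | $\beta+1$ |

The second row improves the factor $2^{-(k-j)}$ in (1.1), for $k\geqslant j$, to $2^{-(2\alpha-1)(k-j)}$ when the wavelet has regularity $\alpha\in(1,2)$. In two dimensions we obtain patterns with the same order of edge length as the Walsh patterns. The first $N$ of them approximate an image with a Lipschitz gradient to within $O(N^{-1})$ in $L^2$, where the Walsh rate is $N^{-1/2}$.

Section 2 collects what we need about Walsh functions, and section 3 contains the construction. The main results are theorems 4.1 and 4.3.

# 2 Walsh functions and wavelets

## 2.1 The Walsh functions

For $a=dk+l$ with $0\leqslant l<d$, let
$$r_a(x)=(-1)^{\lfloor2^{k+1}x_{l+1}\rfloor},\qquad \tau_a=2^{-k-1}\boldsymbol e_{l+1}.$$
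Then $|\tau_a|\leqslant2^{-a/d}$. If $m=2^{a_1}+\dots+2^{a_\ell}$ with $a_1>\dots>a_\ell$, we call the $a_i$ the *digits* of $m$ and put $w_m=r_{a_1}\cdots r_{a_\ell}$. With $w_0=1$, these are the Walsh functions on $X$. For $d=1$ they are in Paley order, and for $d>1$ they are tensor products of the one-dimensional ones. Hence
$$2^{\lfloor A/d\rfloor}\leqslant Z(w_m)\leqslant 2d\,2^{A/d}\qquad\text{for }2^A\leqslant m<2^{A+1}.\tag{2.1}$$

A *cell of order $q$* is a set on which $r_0,\dots,r_{q-1}$ take prescribed values. It is a box of volume $2^{-q}$. The cells of order $dj$ are the dyadic cubes of side $2^{-j}$. A *dyadic interval* of integers has the form $[m,m+2^q)$ with $2^q\mid m$.

Let $z$ be the inverse of the Gray code permutation. It maps $[2^A,2^{A+1})$ onto itself, and every dyadic interval onto a dyadic interval. For $d=1$ we have $Z(w_m)=z(m)$, and we write $\mathrm{wal}_{z(m)}=w_m$ for the sequency order.

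## 2.2 Regularity

For $\alpha>0$, let $\|f\|_\alpha$ be the maximum of the following quantities on $[0,1]^d$:

- the supremum norms of the partial derivatives of order less than $\alpha$;
- the Hölder constants, with exponent $\alpha+1-\lceil\alpha\rceil$, of the partial derivatives of order $\lceil\alpha\rceil-1$.

We write $f\in\operatorname{Lip}\alpha$ if this is finite.

**Definition 2.1.** An *$\alpha$-atom of scale $j\geqslant0$* is a function which equals $2^{dj/2}G(2^jx-k)$ on a dyadic cube $2^{-j}(k+X)\subseteq X$ and vanishes elsewhere, where $\|G\|_\alpha\leqslant1$.

Consider a periodic or boundary [5] Daubechies basis whose scaling function has regularity $\operatorname{Lip}\alpha$. Each basis function of scale $j$ is a combination of boundedly many $\alpha$-atoms of scale $j$, with bounded coefficients. The same holds for the usual isotropic tensor products. It is therefore enough to study atoms.

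Below, $c$ and $C$ are positive constants which depend only on $d,\beta,\epsilon,\alpha$ and the wavelet.

For a non-increasing sequence $\boldsymbol a=(a_1,a_2,\dots)$ we define the weighted mean
$$M_\alpha(\boldsymbol a)=\frac1\alpha\sum_{i\geqslant1}\omega_i(\alpha)a_i,\qquad \omega_i(\alpha)=\min\{1,(\alpha-i+1)_+\}.$$
This is a normalised version of the weight used in [6]. Note that $M_1(\boldsymbol a)=a_1$.

**Lemma 2.2.** *Let $\gamma\geqslant1$, $R=\lceil\gamma\rceil$ and $D=a_1-a_R$. Then $M_\gamma(\boldsymbol a)\geqslant a_R+D/\gamma$. For $0<\alpha<\gamma$ there is a $c=c(\alpha,\gamma)>0$ such that*
$$M_\alpha(\boldsymbol a)\geqslant M_\gamma(\boldsymbol a)+cD.$$

*Proof.* For $\alpha\leqslant\gamma$, summation by parts gives
$$M_\alpha(\boldsymbol a)=a_R+\sum_{k=1}^{R-1}\min\{1,k/\alpha\}(a_k-a_{k+1}).$$
The first claim follows. For the second, note that $\min\{1,k/\alpha\}>k/\gamma$ when $\alpha<\gamma$ and $1\leqslant k\leqslant R-1$. □

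The next lemma is a local form of Dick's estimate. The proof by differences follows Yoshiki [13].

**Lemma 2.3.** *Let $g$ be an $\alpha$-atom of scale $j$, and put $v=dj$. Let $E$ be a cell of order $q$, and let $m$ have digits $a_1>\dots>a_\ell\geqslant q$. Then*
$$\Big|\int_Egw_m\Big|\leqslant2^{-v/2-F},\qquad F=(q-v)_++\frac1d\sum_{i=1}^\ell\omega_i(\alpha)(a_i-v)_+ .$$
*In particular, if $\ell\geqslant\lceil\alpha\rceil$, then*
$$F\geqslant(q-v)_++\tfrac\alpha d\big(M_\alpha(\boldsymbol a)-v\big).\tag{2.2}$$

*Proof.* The intersection $E'$ of $E$ with the cube of $g$ is either empty or a cell of order $\max\{q,v\}$. In the latter case $2^{v/2}|E'|=2^{-v/2-(q-v)_+}$. This proves the claim if no digit is at least $v$.

Otherwise let $k\leqslant\lceil\alpha\rceil$ be maximal with $a_k\geqslant v$, and split $E'$ into cells of order $a_k$. On each of them $w_m=\pm r_{a_1}\cdots r_{a_k}$. The integral of $gw_m$ over such a cell is therefore, up to sign, the integral of the iterated difference $\Delta_{\tau_{a_1}}\cdots\Delta_{\tau_{a_k}}g$ over the part where $r_{a_1}=\dots=r_{a_k}=1$. This difference is bounded by
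$$2^{v/2}\prod_{i\leqslant k}\big(2^j|\tau_{a_i}|\big)^{\omega_i(\alpha)}\leqslant2^{v/2}\prod_{i\leqslant k}2^{-\omega_i(\alpha)(a_i-v)/d}.$$
Summing over the cells gives the result. □

# 3 A new Hadamard transform

## 3.1 Mixing Walsh functions

The following operation is an instance of Diţă's block construction of Hadamard matrices [7]. It can also be viewed as a retiling of the Walsh phase plane [12]. What matters here is that it averages the sign changes.

**Lemma 3.1.** *Let $L=2^q$, let $E_0,\dots,E_{L-1}$ be the cells of order $q$, and let $m_0,\dots,m_{L-1}$ be distinct multiples of $L$. For $0\leqslant t,u<L$ define*
$$b_{t,u}=w_u\,w_{m_{s+t}}\quad\text{on }E_s,$$
*where $s+t$ is taken modulo $L$. These $L^2$ binary functions form an orthonormal basis for $\operatorname{span}\{w_{m_i+u}:0\leqslant i,u<L\}$, and*
$$Z(b_{t,u})\leqslant d\,2^{\lceil q/d\rceil}+\frac1L\sum_iZ(w_{m_i}).\tag{3.1}$$

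*Proof.* Each $w_u$ is constant on each $E_s$, and the matrix $L^{-1/2}(w_u(E_s))_{u,s}$ is orthogonal. Since $w_{m_i+u}=w_{m_i}w_u$, the functions
$$e_{i,s}=\sqrt L\,w_{m_i}\mathbb 1_{E_s}=L^{-1/2}\sum_uw_u(E_s)\,w_{m_i+u}$$
form an orthonormal basis for the span. So do the functions $b_{t,u}=L^{-1/2}\sum_sw_u(E_s)\,e_{s+t,s}$.

The restrictions of $w_{m_i}$ to the cells are translates of each other, so the interior of each cell carries at most $Z(w_{m_i})/L$ of its sign changes. The function $b_{t,u}$ uses each $w_{m_i}$ on exactly one cell. The walls between the cells contribute at most $d\,2^{\lceil q/d\rceil}$. □

## 3.2 Blocks

Fix $\beta\geqslant1/d$ and $0<\epsilon\leqslant1$, and put
$$\gamma=d(\beta+1)\geqslant d+1,\qquad R=\lceil\gamma\rceil.$$
We call $\beta=1/d$ the *critical* case. In that case $\gamma=R=d+1$.

For each $A\geqslant1$ let
$$Q=\Big\lceil\frac{A}{2\gamma-d}\Big\rceil\leqslant\frac A3+1,$$
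and cut $[2^A,2^{A+1})$ into dyadic intervals of length $2^Q$. We call them *blocks*.

Let $A=a_1>\dots>a_\ell\geqslant Q$ be the digits of the left endpoint of a block $J$. We extend them to a sequence
$$\boldsymbol a=(a_1,\dots,a_\ell,\underbrace{Q,\dots,Q}_{d},0,0,\dots),$$
and put $D=a_1-a_R$. The block is *long* if $\ell\geqslant R$, and *short* otherwise. Its *height* is
$$h=M_\gamma(\boldsymbol a)+\lambda,\qquad\lambda=\begin{cases}\log_2D&\text{for long blocks in the critical case,}\\0&\text{otherwise.}\end{cases}$$
Its *order* is
$$q=\begin{cases}Q&\text{if $J$ is short,}\\ \max\{1,\lceil A/d-\beta h\rceil\}&\text{if $J$ is long.}\end{cases}$$
The Walsh functions of $J$ will be needed at a position of about $2^h$, and they will be spread over $2^q$ cells.

The first $d+1$ entries of $\boldsymbol a$ have weight one and are at least $Q$. Hence
$$\gamma h\geqslant A+dQ>\gamma(2Q-2).\tag{3.2}$$
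Since $A\leqslant d(2\beta+1)Q$, this gives $A/d-\beta h\leqslant(A/d-\beta Q)/(\beta+1)\leqslant Q$. Thus every block satisfies
$$1\leqslant q\leqslant Q,\qquad A/d-q\leqslant\beta h.\tag{3.3}$$

The key point is that there is room for all the mixing.

**Lemma 3.2.** *There is a $C_0=C_0(d,\beta)$ such that, for every integer $H$,*
$$\sum_{J:\ \lceil h\rceil=H}2^q|J|\leqslant C_02^H.$$

*Proof.* **Short blocks.** Each contributes $4^Q$, and $H-2Q+2\geqslant1$ by (3.2). A given $Q$ arises from boundedly many $A$. For $2\leqslant i\leqslant\ell$ we have
$$\gamma H\geqslant A+dQ+(a_2-Q)>\gamma(2Q-2)+(a_i-Q).$$
Hence at most $C(H-2Q+2)^R$ short blocks have a given $Q$. Their total contribution is at most $C\sum_Q4^Q(H-2Q+2)^R\leqslant C2^H$.

**Long blocks.** Collect those with the same $(a_1,\dots,a_R)$ into a *group*, and write $a=a_R$. A group is a dyadic interval of length $2^a$ on which $h$ and $q$ are constant. As $2^q\leqslant2+2\cdot2^{A/d-\beta h}$, we have to bound the two sums
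$$\sum2^a\qquad\text{and}\qquad\sum2^{a+A/d-\beta h}$$
over the groups with $\lceil h\rceil=H$.

By lemma 2.2, $H\geqslant a+D/\gamma$. So at most $C(H-a)^R$ groups have a given $a$, and the first sum is at most $C2^H$.

For the second sum, write $\gamma(h-\lambda)=A+(\gamma-1)a+B$, where $B=\sum_{i=2}^R\omega_i(\gamma)(a_i-a)\geqslant0$. Dividing by $d$ and rearranging, we get
$$a+A/d-\beta h=h-(\beta+1)\lambda-(\beta-1/d)a-B/d.$$
Suppose $\beta>1/d$. Since $a\geqslant Q\geqslant A/(2\gamma)$, at most $Ca^R$ groups have a given $a$. The sum is then at most $C2^H\sum_aa^R2^{-(\beta-1/d)a}\leqslant C2^H$.

In the critical case $B=\sum_{i=2}^d(a_i-a)$. The differences $a_i-a$ determine $h-a$, so together with $H$ they determine the group. The sum is therefore at most
$$2^H\sum_{D\geqslant1}D^{-1-1/d}\Big(\sum_{k\geqslant0}2^{-k/d}\Big)^{d-1}\leqslant C2^H.\qquad\square$$

## 3.3 The basis and its ordering

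Fix an integer $T\geqslant R$ with $2^{2-T}\leqslant\epsilon$, and an integer $K\geqslant3T$ with $C_02^{-K}\leqslant2^{-T}$. The *level* of a block is $p(J)=\lceil h\rceil+K$. We say that the block is *moved* if $p(J)<A$.

For $p\geqslant K$ we set aside the dyadic interval
$$\mathcal R_p=[2^{p+1}-2^{p-T},\,2^{p+1}).$$
Its elements have the leading digits $p,p-1,\dots,p-T$, and $p-T\geqslant p/3+1$. So $\mathcal R_p$ is a union of long blocks of height at least $p-T$. None of these blocks is moved.

Cut each moved block of level $p$ into dyadic pieces of length $L=2^q$. To each piece $[m_0,m_0+L)$ assign $L-1$ dyadic intervals $[m_i,m_i+L)\subset\mathcal R_p$. The union of these $L$ intervals is a *batch* of level $p$. By lemma 3.2,
$$\sum_{\text{batches of level }p}L^2\leqslant C_02^{p-K}\leqslant2^{p-T}=|\mathcal R_p|.\tag{3.4}$$
The intervals can therefore be chosen disjoint: allocate them from the left end of $\mathcal R_p$ in order of decreasing length.

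In each batch, replace the $L^2$ Walsh functions by the functions of lemma 3.1. Retain all other Walsh functions. The result is a binary basis consisting of dyadic step functions.

To order it, write
$$z(\mathcal R_p)=[z_p,z_p+2^{p-T})\subset[2^p,2^{p+1}).$$
Give a retained $w_m$ the *key* $z(m)$, and give every function from a batch of level $p$ the key $z_p$. Enumerate the basis as $b_0,b_1,\dots$ by non-decreasing key.

**Lemma 3.3.** *If $b_n$ has key $\kappa$, then $\kappa\leqslant n\leqslant(1+\epsilon)\kappa$. Each $w_m$ lies in the span of the $b_n$ with $n\leqslant(1+\epsilon)z(m)$. Moreover $Z(b_n)\leqslant Cn^\beta$, and for $d=1$ we have $Z(b_n)\leqslant n+\epsilon n^\beta$.*

*Proof.* If $m$ belongs to a batch of level $p$, then $z(m)\geqslant z_p$. Since a batch has as many new functions as old ones, at least $\kappa$ basis functions have a key below $\kappa$. By (3.4), the number with key at most $\kappa$ is bounded by
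$$\kappa+1+\sum_{2^p\leqslant\kappa}2^{p-T}\leqslant1+(1+\epsilon)\kappa.$$
This proves the first claim. The second follows, as $w_m$ is a combination of functions with key at most $z(m)$.

For retained functions the bounds on $Z$ follow from (2.1) and $z(m)\leqslant n$. Suppose $b_n$ comes from a batch of level $p$, so that $n\geqslant z_p\geqslant2^p$. By (2.1) and (3.3),
$$Z(w_{m_0})/L\leqslant2d\,2^{A/d-q}\leqslant2d\,2^{\beta(p-K)}.$$
The other terms in (3.1) add up to at most $C2^{p/d}\leqslant Cn^\beta$. For $d=1$ we use $L\leqslant2^{p-T}$ and get
$$Z(b_n)\leqslant2^{p-T}+(z_p+2^{p-T})+2^{1-K}2^{\beta p}\leqslant n+\epsilon n^\beta.\qquad\square$$

# 4 Coherence between the new basis and wavelets

## 4.1 Asymptotic coherence estimate

We write $S_Nf=\sum_{n<N}\langle f,b_n\rangle b_n$.

**Theorem 4.1.** *Let $d\geqslant1$, $\beta\geqslant1/d$ and $0<\epsilon\leqslant1$. The binary basis of section 3.3 has the following properties.*

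*(a) $Z(b_n)\leqslant Cn^\beta$. If $d=1$, then $Z(b_n)\leqslant n+\epsilon n^\beta$.*

*(b) Let $0<\alpha\leqslant d(\beta+1)$. For every $\alpha$-atom $g$ of scale $j$ and every $n\geqslant1$,*
$$|\langle g,b_n\rangle|\leqslant C\,2^{-dj/2}\Big(\frac{2^{dj}}n\Big)^{\alpha/d},$$
*except that for $\beta=1/d$, $\alpha=d+1$ the right hand side is multiplied by $(1+j)^2$. In all cases, $\langle f,b_n\rangle=O(n^{-\beta-1})$ for every $f\in\operatorname{Lip}d(\beta+1)$.*

*(c) Let $0<\alpha\leqslant d(\beta+\frac12)$. Then $\|f-S_Nf\|_{L^2}\leqslant CN^{-\alpha/d}\|f\|_\alpha$ for all $N\geqslant1$.*

*Proof.* Part (a) is contained in lemma 3.3.

**(b)** Put $v=dj$, and let the key of $b_n$ lie in $[2^p,2^{p+1})$. By lemma 3.3,
$$2^p\leqslant n<2^{p+2}.\tag{4.1}$$
We must show that, apart from the exceptional factor,
$$|\langle g,b_n\rangle|\leqslant C\,2^{-v/2-\frac\alpha d(p-v)}.\tag{4.2}$$
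For bounded $p$ this follows from $\|g\|_{L^1}\leqslant2^{-v/2}$.

*Retained functions.* Let $b_n=w_m$ with $p\geqslant1$. The block of $m$ has $A=p$ and is not moved, so $h>A-K-1$. On the other hand, lemma 2.2 with $\alpha=1$ gives $h\leqslant A-cD+\log_2(1+D)$. Hence $D\leqslant C$.

If the block is short, then $D\geqslant A-Q\geqslant2A/3-1$, so $p$ is bounded. If it is long, then the $R$ leading digits of $m$ are all at least $p-C$. Now (4.2) follows from (2.2) with $E=X$.

*Mixed functions.* Let $b_n$ come from a batch of level $p$, with moved block $J$. On each cell of order $q$ it equals some $\pm w_{m_i}$. At most $2^{(q-v)_+}$ of these cells meet the cube of $g$. For $i\geqslant1$, the $R$ leading digits of $m_i$ are at least $p-T$. By (2.2), the cells with $i\geqslant1$ together contribute no more than (4.2) allows.

There remains one cell, on which $b_n=\pm w_{m_0}$. Since $h>p-K-1$, it suffices to show that the exponent in lemma 2.3 satisfies $F\geqslant\frac\alpha d(h-v)-C$.

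Suppose $J$ is short. Then $m_0$ is its left endpoint and $q=Q$. The term $(Q-v)_+$ in $F$ pays for the $d$ copies of $Q$ in $\boldsymbol a$, and the zero entries have $a_i-v\leqslant0$. Thus
$$F\geqslant\tfrac\alpha d\big(M_\alpha(\boldsymbol a)-v\big)\geqslant\tfrac\alpha d(h-v).$$

Suppose $J$ is long. Then $m_0$ has the leading digits $a_1,\dots,a_R$, so (2.2) applies. If $\lambda=0$, then $M_\alpha(\boldsymbol a)\geqslant h$. In the critical case with $\alpha<\gamma$, lemma 2.2 gives $M_\alpha(\boldsymbol a)\geqslant h+cD-\log_2D\geqslant h-C$. In both situations we are done.

Finally, in the critical case with $\alpha=\gamma$, the bound (2.2) gives (4.2) with the additional factor
$$D^{1+1/d}\,2^{-(q-v)_+}.$$
Here $q\geqslant(A-h)/d\geqslant(cD-\log_2D)/d$. Hence $D\leqslant C(1+q)\leqslant C(1+v)(1+(q-v)_+)$, and the factor is at most $C(1+j)^2$. The last assertion of (b) is the case $j=0$.

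**(c)** We may assume $\|f\|_\alpha\leqslant1$ and $N\geqslant4$. Consider a block with $p(J)\leqslant\log_2N-2$. Its Walsh functions lie in the span of $b_0,\dots,b_{N-1}$. This follows from (4.1) if $J$ is moved, and from lemma 3.3 and $A\leqslant p(J)$ if it is not. The span also contains $w_0$ and $w_1$. Hence, with $H=\log_2N-K-3$,
$$\|f-S_Nf\|_{L^2}^2\leqslant\sum_{J:\ h\geqslant H}\ \sum_{m\in J}|\langle f,w_m\rangle|^2.$$
We show that this is at most $C2^{-2\alpha H/d}$.

For a dyadic interval $[m,m+2^t)$, let $\boldsymbol a^0$ be the sequence of digits of $m$ followed by zeros. Parseval's identity on the cells $E$ of order $t$, and lemma 2.3 with $j=0$, give
$$\sum_{u<2^t}|\langle f,w_{m+u}\rangle|^2=2^t\sum_E\Big|\int_Efw_m\Big|^2\leqslant2^{-2\alpha M_\alpha(\boldsymbol a^0)/d}.\tag{4.3}$$

First apply (4.3) to each group of long blocks. Since $\alpha<\gamma$, lemma 2.2 gives $M_\alpha(\boldsymbol a^0)\geqslant h+cD-C$. At most $CD^R$ groups have given values of $D$ and $\lceil h\rceil$. Summing over $D$ and over $\lceil h\rceil\geqslant H$ gives the required bound.

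Next apply (4.3) to each short block. Put $\alpha_0=\gamma-d/2\geqslant\alpha$. Then $M_\alpha(\boldsymbol a^0)\geqslant M_{\alpha_0}(\boldsymbol a^0)$. If $\ell\geqslant\alpha_0$, then
$$M_{\alpha_0}(\boldsymbol a^0)=M_{\alpha_0}(\boldsymbol a)\geqslant h+cD\geqslant h+c(2A/3-1).$$
If $\ell<\alpha_0$, let $\sigma=a_1+\dots+a_\ell\geqslant A+(\ell-1)Q$. Using $\gamma h\leqslant\sigma+dQ$ and $Q=\lceil A/(2\alpha_0)\rceil$, we find
$$M_{\alpha_0}(\boldsymbol a^0)-h\geqslant\frac\sigma{\alpha_0}-\frac{\sigma+dQ}\gamma=\frac d\gamma\Big(\frac\sigma{2\alpha_0}-Q\Big)\geqslant\frac d\gamma\Big(\frac{(\ell-1)Q}{2\alpha_0}-1\Big).$$
So every short block with $\ell\geqslant2$ satisfies $M_\alpha(\boldsymbol a^0)\geqslant h+cA-C$. There are at most $CA^R$ of them for each $A$, and their sum is at most $C2^{-2\alpha H/d}$.

For $\ell=1$ we have $M_\alpha(\boldsymbol a^0)\geqslant h-C$, and there is one block for each $A$. Its height $(A+dQ)/\gamma$ grows by at least $1/\gamma$ when $A$ grows by one. These terms are dominated by a geometric series, which obeys the same bound. □

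For wavelets on the interval, the theorem gives the following.

**Corollary 4.2.** *Let $d=1$ and $\beta\geqslant1$. Consider a periodic or boundary Daubechies basis of regularity $\operatorname{Lip}\alpha$, where $0<\alpha\leqslant\beta+1$, and $\alpha<2$ if $\beta=1$. Its local coherence with $\{b_n\}$ satisfies*
$$\mu_{k,j}\leqslant C\,2^{-k}\begin{cases}2^{-(2\alpha-1)(k-j)}&\text{if }j\leqslant k,\\ 2^{-(j-k)}&\text{if }j>k.\end{cases}$$

*Proof.* Use theorem 4.1(b) for $j\leqslant k$, and the $L^1$ norm of the wavelet for $j>k$. □

Take $\beta=1$, so that $Z(b_n)\leqslant(1+\epsilon)n$. The wavelet with four vanishing moments admits $\alpha=1.6$ [2, Table 3.1], which gives the exponent $2.2$ in place of the exponent $1$ in (1.1). Sufficiently smooth wavelets give every exponent below $3$.

By lemma 3.3, the first $(1+\epsilon)N$ new measurements also determine the first $N$ sequency ordered Walsh measurements. The linear stable sampling rate of Hansen & Thesing [9] therefore carries over.

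**Preserving the fast transform.** Let $N=2^P$, and mix only those batches which are contained in $[0,N)$. This turns $w_0,\dots,w_{N-1}$ into $N$ orthonormal binary functions which are constant on the cells of order $P$. Their values form a Hadamard matrix of order $N$. If we order the rows by their keys, the proofs of (a) and (b) apply unchanged, with constants independent of $N$.

To multiply by this matrix, first apply the ordinary fast Hadamard transform. In each batch, the two formulas in the proof of lemma 3.1 then require $2L$ transforms of length $L$. The batches are disjoint, so once they are tabulated the total cost is $\mathcal O(N\log N)$.

## 4.2 Accuracy of the results

The next theorem shows that the powers $\beta+1$ and $\beta+\frac12$ cannot be increased, even for a single function. It also shows that reordering cannot reach them, and that $\epsilon$ cannot be zero when $d=\beta=1$.

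Part (b) is Fine's observation [8], adapted to reorderings. Part (c) is essentially Levizov's characterisation [10] of the Walsh system by its sign changes. We include a proof of the form we need.

**Theorem 4.3.** *Let $\{b_n\}$ be a binary basis with $Z(b_n)<\infty$ for all $n$, and let $\beta>0$.*

*(a) If $f$ is continuous and non-constant on $[0,1]^d$, then*
$$\sum_nZ(b_n)\,|\langle f,b_n\rangle|=\infty.$$
*In particular, if $Z(b_n)=O(n^\beta)$, then neither of the estimates*
$$\langle f,b_n\rangle=O\big(n^{-\beta-1}(\log n)^{-1-\delta}\big),\qquad\|f-S_Nf\|_{L^2}=O\big(N^{-\beta-1/2}(\log N)^{-1-\delta}\big)$$
*holds for any $\delta>0$.*

*(b) Suppose that $\{b_n\}$ is a reordering of the Walsh functions with $Z(b_n)=O(n^\beta)$. Then every non-constant $f\in C^1([0,1]^d)$ satisfies $\limsup_n n^\beta|\langle f,b_n\rangle|>0$.*

*(c) If $d=1$ and $Z(b_n)\leqslant n$ for all $n$, then $b_n=\pm\mathrm{wal}_n$ for all $n$.*

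*Proof.* **(a)** Suppose that the sum is finite, and fix a coordinate direction. A subsequence of $S_Nf$ converges to $f$ in $L^2$ on almost every line in this direction. On almost every such line, Tonelli's theorem shows that the total variations of the step functions $\langle f,b_n\rangle b_n$ have a finite sum.

On a line with both properties, the distributional derivatives of the partial sums converge in total variation to a purely atomic measure. This measure is the derivative of $f$ along the line. Since $f$ is continuous, it has no atoms, and so it vanishes. Thus $f$ is constant on almost every line in each coordinate direction. By continuity it is constant, which is a contradiction.

The first estimate would clearly make the sum finite. So would the second, because
$$\sum_{2^p\leqslant n<2^{p+1}}n^\beta|\langle f,b_n\rangle|\leqslant C2^{p(\beta+1/2)}\|f-S_{2^p}f\|_{L^2}.$$

**(b)** Choose $l$ and $u$ with $\langle\partial_{l+1}f,w_u\rangle\neq0$, and let $A=dk+l$. As $k\to\infty$,
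$$\langle f,w_ur_A\rangle=\int_{\{r_A=1\}}w_u(x)\big(f(x)-f(x+\tau_A)\big)\,\mathrm dx=-2^{-k-2}\big(\langle\partial_{l+1}f,w_u\rangle+o(1)\big).$$
By (2.1) we have $Z(w_ur_A)\geqslant2^k$. The position $n$ of this function must therefore satisfy $n^\beta\geqslant c2^k$, and the claim follows.

**(c)** We prove the following by induction on $n$: a binary function $b$ with $Z(b)\leqslant n$, which is orthogonal to $\mathrm{wal}_0,\dots,\mathrm{wal}_{n-1}$, equals $\pm\mathrm{wal}_n$. The case $n=0$ is clear.

Let $n=N+m$, where $N=2^k$ and $0\leqslant m<N$. The function $b$ has mean zero on each cell $E$ of order $k$, so it has $Z_E\geqslant1$ sign changes inside $E$. The function $\mathrm{wal}_N$ changes sign exactly at the midpoints of these cells. Put $\tilde b=b\cdot\mathrm{wal}_N$.

On each $E$ there is a binary function $g$ with the same mean and the same two end values as $\tilde b$, and with at most $Z_E-1$ sign changes. Indeed, if $\tilde b$ is constant on $E$, we take $g=\tilde b$. This covers the case $Z_E=1$. Otherwise the mean of $\tilde b$ lies in $(-1,1)$. If $Z_E$ is even, the end values differ and one sign change suffices. If $Z_E$ is odd, then $Z_E\geqslant3$, the end values agree, and two sign changes suffice.

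At the cell boundaries $g$ changes sign exactly when $b$ does. Hence $Z(g)\leqslant Z(b)-N\leqslant m$. For $i<N$ we have $\mathrm{wal}_N\mathrm{wal}_i=\mathrm{wal}_{N+i}$, and $\mathrm{wal}_i$ is constant on the cells. So
$$\langle g,\mathrm{wal}_i\rangle=\langle b,\mathrm{wal}_{N+i}\rangle,$$
which vanishes for $i<m$. By induction $g=\pm\mathrm{wal}_m$. Therefore $|\langle b,\mathrm{wal}_n\rangle|=1$, and $b=\pm\mathrm{wal}_n$. □

Applying (a) to a single continuous wavelet shows that, with $O(n^\beta)$ sign changes, the exponent $2\alpha-1$ in corollary 4.2 can never be replaced by one larger than $2\beta+1$.

## 4.3 Summary

The first order limit in the coherence between Walsh functions and wavelets is not a limit of binary sampling. With $O(n^\beta)$ sign changes, $\beta\geqslant1/d$, the optimal power for the coefficients of smooth functions is $\beta+1$. The optimal power for linear approximation in $L^2$ is $\beta+\frac12$. On the interval, an arbitrarily small proportion of extra sign changes raises the coefficient power from $1$ to $2$.

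Some points are left open. Theorems 4.1 and 4.3 agree in the power of $n$, but differ by a logarithmic factor. We do not know whether the factor $(1+j)^2$ at the critical endpoint is necessary. The bound for wavelets finer than the sampling pattern is the same as for Walsh functions. Finally, the results are asymptotic. The new basis agrees with the Walsh basis for $n<2^K$, and we have neither optimised $K$ nor tested the construction numerically.
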